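# Sharp coherence and sublinear sample complexity for gradient enhanced ℓ₁-minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ℓ₁-minimization for Jacobi polynomial chaos expansions when each sample provides a function value and a gradient, and we strengthen both parts of the main theorem of Guo, Narayan and Zhou. First, under Chebyshev sampling, gradients increase the coherence of a column by at most the factor $e/2$. This constant is optimal, and rescaling the derivative rows removes the increase. Second, we replace the inclusion of null spaces by a robust null space property. For fixed total degree $n$ in $d$ variables, and suitable diagonal preconditioners, $O(s^{1-1/n}\log d)$ random points recover all $s$-sparse expansions, whereas function values alone require at least $s$ points. The exponent is optimal.

## 1. Introduction

A basic task in uncertainty quantification is to approximate a function $f(x)$ of $d$ independent random inputs from few runs of a simulation. If $f$ has a sparse polynomial chaos expansion (PCE), its coefficients can be computed by ℓ₁-minimization [13]. An adjoint solver often supplies the whole gradient at about the cost of one more run, and experiments show that these data reduce the number of runs considerably [7, 8, 11].

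The available theory does not account for this reduction. For Hermite expansions, Peng, Hampton and Doostan [11] state that gradients do not increase the coherence. Guo, Narayan and Zhou [7] treated Jacobi expansions with Chebyshev sampling. They bounded the standard and gradient enhanced coherence parameters by
$$\mu_L\le\prod_{j=1}^d2e\Big(2+\sqrt{\alpha_j^2+\beta_j^2}\Big),\qquad \beta_L\le C\prod_{j=1}^d2e\Big(2+\sqrt{\alpha_j^2+\beta_j^2}\Big),\tag{1}$$
with $C\le1+\sqrt2/2$, and observed that gradients shrink the null space. They left open whether $\beta_L\le\mu_L$. The univariate estimate [5] behind (1) has since been improved by Bai and Li [3], but separate upper bounds do not compare $\beta_L$ with $\mu_L$. Adcock and Sui [1] proved that gradients give error bounds in a stronger norm, for the same asymptotic number of samples. The sample counts in these analyses are at least linear in the sparsity.

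This paper makes three contributions.

- We prove $\beta_L\le\frac e2\mu_L$, column by column and with the best constant. The inequality $\beta_L\le\mu_L$ is false in general for the matrix of [7], but holds after a rescaling (Theorem 1 and Section 5.1).
- For fixed degree, we show that the sparsity $s$ in the sample count can be replaced by a smaller quantity, the *load* of the support (Theorem 2). The load never exceeds $3s^{1-1/n}$, and it is $O(s/d+\log d)$ for random supports.
- We show that the resulting count is optimal as a function of the load, including its logarithmic factor (Theorem 4).

The closest precedents for the second result concern matrices, which correspond to quadratic $f$. Symmetry has long been used to estimate sparse Hessians from few gradients [12]. Amsel et al. [2] obtain a square-root saving for learning matrix families from matrix-vector products. Musco and Ramesh [10] show that the degeneracy of a known sparsity pattern nearly determines the number of products needed. The load is a hypergraph analogue of that parameter. Here the degree is arbitrary, the support is unknown, and the points are independent and random.

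Section 2 fixes notation and Section 3 states the main results. Section 4 discusses optimality, Section 5 gives two examples, and Section 6 concludes. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Jacobi polynomial chaos expansions

For $\alpha,\beta\ge-\frac12$, let $\rho^{(\alpha,\beta)}$ be the probability density on $[-1,1]$ proportional to $(1-x)^\alpha(1+x)^\beta$, with orthonormal polynomials $p_m^{(\alpha,\beta)}$. Then [14]
$$\rho^{(\alpha+1,\beta+1)}=L(1-x^2)\rho^{(\alpha,\beta)},\qquad \frac{d}{dx}p_m^{(\alpha,\beta)}=\sqrt{\lambda_m^{(\alpha,\beta)}}\;p_{m-1}^{(\alpha+1,\beta+1)},\tag{2}$$
where
$$L=\frac{(\alpha+\beta+2)(\alpha+\beta+3)}{4(\alpha+1)(\beta+1)}\ge1,\qquad \lambda_m^{(\alpha,\beta)}=Lm(m+\alpha+\beta+1).$$

Let $\rho=\prod_j\rho^{(\alpha_j,\beta_j)}(x_j)$ and $\psi_k=\prod_jp_{k_j}^{(\alpha_j,\beta_j)}(x_j)$. We write $\rho_c$ for the Chebyshev density, whose parameters all equal $-\frac12$. The index sets are
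$$\Lambda=\Lambda_0=\{k\in\mathbb N_0^d:|k|\le n\},\qquad \Lambda_j=\{k\in\Lambda:k_j\ge1\}\quad(1\le j\le d),$$
of sizes $M=\binom{d+n}n$ and $M'=\binom{d+n-1}{n-1}$ respectively.

For $j\ge1$, obtain $\rho_j$ from $\rho$ by raising $\alpha_j$ and $\beta_j$ by one. Let $\psi_k^j$ be its orthonormal polynomial of index $k-e_j$, or zero if $k_j=0$, and put $\lambda_j(k)=\lambda_{k_j}^{(\alpha_j,\beta_j)}$. Thus $\partial_j\psi_k=\sqrt{\lambda_j(k)}\,\psi_k^j$. We also set $\rho_0=\rho$, $\psi^0_k=\psi_k$, $\lambda_0(k)=1$ and
$$\gamma_j(k)=\lambda_j(k)\Big/\sum_{i=0}^d\lambda_i(k),\qquad 0\le j\le d.$$

### 2.2. Compressed sensing with gradients

Draw $z^{(1)},\dots,z^{(N)}$ independently from a density $\nu$. Let $\tilde\Phi$ consist of the $d+1$ blocks $[\partial_j\psi_k(z^{(i)})]_{i,k}$, where $\partial_0$ is the identity. For diagonal matrices $W=\operatorname{diag}(W^0,\dots,W^d)$ and $P$, put $\widehat\Phi=W\tilde\Phi P$. The vector $\widehat\Phi c$ lists the weighted values and derivatives of $\sum_kc_kP_{kk}\psi_k$. Given data $b$, we solve
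$$\min\|c\|_1\quad\text{subject to}\quad\|\widehat\Phi c-b\|_2\le\sqrt N\epsilon.\tag{3}$$

The choice made in [7], with $\nu=\rho_c$, is
$$W^j_{ii}=\sqrt{\rho_j(z^{(i)})/\nu(z^{(i)})},\qquad P_{kk}=\sqrt{\gamma_0(k)}.\tag{4}$$
Block $j$ of $\widehat\Phi$ then has entries
$$\widehat\Phi^j_{ik}=\sqrt{\gamma_j(k)}\,\phi_k^j(z^{(i)}),\qquad\phi_k^j=\sqrt{\rho_j/\nu}\;\psi_k^j.\tag{5}$$
Each system $\{\phi_k^j\}_{k\in\Lambda_j}$ is orthonormal in $L^2(\nu)$, so $\mathbb E\,\widehat\Phi^T\widehat\Phi=NI$. The coherence parameters, normalized as in the proof in [7], are the maxima $\mu_L,\beta_L$ over $k\in\Lambda$ of
$$\mu_L(k)=\sup_x\phi_k^0(x)^2,\qquad\beta_L(k)=\sup_x\sum_{j=0}^d\gamma_j(k)\phi_k^j(x)^2 .$$

## 3. The gradient enhanced approach

### 3.1. Chebyshev expansions with Chebyshev sampling

Both ideas are visible when $\rho=\nu=\rho_c$. With $x=\cos\theta$, a basis function is $\sqrt2\cos m\theta$ and its normalized derivative is $\sqrt2\sin m\theta$. The two are never large together, so they should be estimated jointly.

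Coherence alone cannot give fewer than $s$ samples, because $\beta_L\ge1$. However, (5) shows that each derivative block is a compressed sensing matrix in its own right, and a null vector of $\widehat\Phi$ is annihilated by every block. We may therefore divide the support among the blocks and ask each block to control only its share. The resulting bounds add up with a loss independent of $d$, since a column meets at most $n+1$ blocks.

**Definition.** The *load* $\kappa(S)$ of $S\subset\Lambda$ is the least integer $\kappa$ such that $S\setminus\{0\}$ can be partitioned into sets $S_j\subset\Lambda_j$, $1\le j\le d$, with $|S_j|\le\kappa$.

Let $S(J)$ be the set of nonzero $k\in S$ that vanish outside $J\subset\{1,\dots,d\}$. Hall's marriage theorem, applied with $\kappa$ copies of each variable, gives
$$\kappa(S)=\max_{J\ne\emptyset}\big\lceil|S(J)|/|J|\big\rceil.\tag{6}$$

### 3.2. General Jacobi expansions: coherence

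**Theorem 1.** *Let $\nu=\rho_c$ and use (4). For all $d$, all $\alpha_j,\beta_j\ge-\frac12$ and all $k$,*
$$\beta_L(k)\le\min\Big\{\frac e2,\ \max\{1,2\gamma_1(k),\dots,2\gamma_d(k)\}\Big\}\,\mu_L(k).\tag{7}$$
*In particular $\beta_L\le\frac e2\mu_L$. The constant $e/2$ in (7) cannot be lowered.*

*Now multiply $W^1,\dots,W^d$ by $\sqrt\tau$, and replace $\lambda_j$ by $\tau\lambda_j$ for $j\ge1$ in the definitions of $\gamma_0,\dots,\gamma_d$ and $P$. If $0<\tau\le1/\max_{j,k}\lambda_j(k)$, the new matrix is still mean isotropic and satisfies $\beta_L(k)\le\mu_L(k)$ for all $k\in\Lambda$.*

*Proof.* See Appendix A.2.

Every bound on $\mu_L$ therefore transfers to $\beta_L$. In (1), the uniform constant $1+\sqrt2/2=1.707\ldots$ becomes $e/2=1.359\ldots$. The result of [3] implies $\mu_L\le\prod_jC(\alpha_j+\beta_j+2)^{1/2}$ with $C$ absolute, so $\beta_L$ is at most $e/2$ times this product.

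### 3.3. General Jacobi expansions: null space and recovery

We consider two designs.

- **(I)** Sample from $\nu=\rho$ and use (4). For Chebyshev expansions this is exactly the matrix of [7].
- **(II)** Sample from $\nu=\rho_c$, with $W^0=I$ and $W^j_{ii}=\big(2-2(z_j^{(i)})^2\big)^{1/2}$. Choose $P_{kk}$ so that $P_{kk}\psi_k$ and $(10n)^{-|k|}T_k$ have the same coefficient of $x^k$. Here $T_k=\prod_jT_{k_j}(x_j)$ and $T_m(\cos\theta)=\cos m\theta$.

Put $D=C_a^n$ in design (I), where $C_a$ is a sufficiently large constant depending only on $a=\max_j\max(\alpha_j,\beta_j)$. Put $D=(Cn)^n$ in design (II), where $C$ is a sufficiently large absolute constant. Neither depends on $d$.

**Theorem 2.** *Let $n\ge2$, let $1\le\kappa\le M'$ be an integer, and let $0<\eta<1$. In either design, suppose that*
$$N\ge D^2\big(\kappa\log(eM'/\kappa)+\log(1/\eta)\big).\tag{8}$$
*With probability at least $1-\eta$, all $h\in\mathbb R^\Lambda$ and all $S$ with $\kappa(S)\le\kappa$ satisfy*
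$$\|h_S\|_1\le\tfrac13\|h\|_1+D\sqrt{|S|/N}\,\|\widehat\Phi h\|_2.\tag{9}$$
*On this event, whenever $\|\widehat\Phi c-b\|_2\le\sqrt N\epsilon$, every solution $\hat c$ of (3) satisfies, for all such $S$,*
$$\|\hat c-c\|_1\le6\|c_{S^c}\|_1+12D\sqrt{|S|}\,\epsilon.\tag{10}$$

*Proof.* See Appendix A.3.

**Corollary 3.** *Let $n\ge2$ and $\epsilon=0$. There is a constant $C_n$, depending only on $n$ in design (II) and on $n,a$ in design (I), with the following properties.*

1. *If $N\ge C_ns^{1-1/n}\log(2d/\eta)$, then with probability at least $1-\eta$, problem (3) recovers every $s$-sparse expansion exactly.*
2. *Let $S$ consist of $s$ independent uniform draws from $\Lambda$. If $N\ge C_n\big(s/d+\log(2d/\eta)\big)\log(2d)$, then with probability at least $1-2\eta$, problem (3) recovers every expansion supported in $S$.*

*Proof.* See Appendix A.4.

With function values only, recovering all expansions supported in $S$ requires $N\ge|S|$, even when $S$ is known. For a large random support, gradients thus save a factor of order $d/\log d$, out of a possible $d+1$.

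## 4. Further discussions

No other choice of points does substantially better.

**Theorem 4.** *Let $n\ge2$, and let the $N$ points be arbitrary.*

1. *If the values and gradients at these points distinguish all expansions supported in $S$, then $N\ge\kappa(S)/2$. For each $1\le s<M$, some $S$ of size $s$ has $\kappa(S)\ge s^{1-1/n}/n$.*
2. *Let $2\le\kappa\le M'$. Suppose that, for some diagonal $W$ and $P$, problem (3) with $\epsilon=0$ uniquely recovers every vector whose support has load at most $\kappa$. Then*
$$N\ge\frac{\kappa\log(eM'/\kappa)}{14+2n\log(4en)}.$$

*Proof.* See Appendix A.4.

For fixed $n$, the count (8) therefore has the right order in $\kappa$ and $d$, and no decoder can improve the exponent $1-1/n$.

Some questions remain. Our constant $D$ grows at least exponentially with $n$, so Theorem 2 is a result for low degree and high dimension. We do not show that the logarithm in Corollary 3(1) is necessary. Finally, $e/2$ is optimal for individual columns, and the best constant comparing the two maxima over a total degree set may be smaller.

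## 5. Examples

### 5.1. Gradients can increase the coherence

Take $\alpha_j=\beta_j=\frac12$ and $\nu=\rho_c$, and use (4). Then $\phi_k^0=\prod_j\sqrt2\sin((k_j+1)\theta_j)$, so $\mu_L=2^d$. For $k=e_1$ we have $\gamma_1=\frac45$ and $\phi_k^1(0)^2=\frac43\,2^d$. Hence $\beta_L\ge\frac{16}{15}\mu_L$ for all $n,d\ge1$.

### 5.2. Why design (II) changes the normalization

Take $n\ge4$, $d\ge4N$, $\alpha_j=\beta_j=a$ and $\nu=\rho_c$, and use (4). The $d$ vectors $(T_2(z_j^{(i)}))_{i\le N}$ are independent, symmetric and absolutely continuous. By Wendel's theorem [15], the convex hull of $2N$ such vectors contains the origin with probability $\frac12$. So, with probability at least $\frac14$, there are convex combinations $g_1,g_2$ of the $T_2(x_j)$, in disjoint sets of variables, that vanish at all samples. Their product has zero value and zero gradient there.

As $a\to\infty$, we have $T_2=b_0+b_2p_2^{(a,a)}$ with $b_0\to-1$ and $b_2=O(1/a)$. Also $P_{kk}^{-1}=O(\sqrt a)$ for $|k|\le4$. Thus $1-g_1g_2/b_0^2$ has the same data as $f\equiv1$, but its coefficient vector has ℓ₁ norm $O(a^{-1/2})$. For large $a$, even the constant function is not recovered. Theorem 2 therefore cannot hold for all parameters with both Chebyshev sampling and (4).

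## 6. Conclusion

Gradients increase the coherence of a Jacobi system by at most the factor $e/2$. Their benefit appears in the null space, where the partial derivatives share the support among themselves. For fixed degree, ℓ₁-minimization exploits this at the optimal rate without knowing the support.

## Appendix A. Proofs

### A.1. A univariate comparison

**Lemma 5.** *For $m\ge1$ and $\alpha,\beta\ge-\frac12$, let*
$$u=\sqrt{\rho^{(\alpha,\beta)}/\rho_c}\;p_m^{(\alpha,\beta)},\qquad v=\sqrt{\rho^{(\alpha+1,\beta+1)}/\rho_c}\;p_{m-1}^{(\alpha+1,\beta+1)}.$$
*Then $u^2+v^2\le2\|u\|_\infty^2$ and $\|v\|_\infty^2\le\frac e2\|u\|_\infty^2$.*

The proof uses two classical tools: Sonin's function [14, §7.31] and Euler–Rayleigh sums of reciprocal zeros.

*Proof.* Put $A=\alpha+\frac12$, $B=\beta+\frac12$ and $\omega^2=m(m+A+B)$. By continuity we may assume $A,B>0$, so that $u$ and $v$ vanish at the endpoints. Write
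$$x=\cos\theta,\qquad y=\frac{1-x}2,\qquad z=\frac{1-y}{y}.$$
Reflection in $x$ exchanges $A$ with $B$ and $z$ with $1/z$.

Regard $u,v$ as functions of $\theta$, and let $V=\frac A2\cot\frac\theta2-\frac B2\tan\frac\theta2$. By (2) and the Jacobi differential equation,
$$u'=Vu-\omega v,\qquad v'=\omega u-Vv.\tag{11}$$
Define
$$r=-\frac{V'}{\omega^2}=\frac1{4\omega^2}\Big(\frac Ay+\frac B{1-y}\Big)>0.$$

**Step 1: the first inequality.** The function $E=u^2+v^2$ satisfies $E'=2V(u^2-v^2)$. At its maximum, either $u^2=v^2$, or $V=0$ and $0\ge E''=2V'(u^2-v^2)$. In both cases $v^2\le u^2$ there. Hence $E\le2\|u\|_\infty^2$.

**Step 2: critical points.** The function $v$ is a multiple of $y^{(A+1)/2}(1-y)^{(B+1)/2}\Pi(y)$, where $\Pi={}_2F_1(1-m,m+A+B+1;A+\frac32;y)$. Its interior critical points are the zeros of the degree $m$ polynomial
$$R(y)=\big(A+1-(A+B+2)y\big)\Pi(y)+2y(1-y)\Pi'(y).$$
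By Rolle's theorem there is exactly one in each nodal interval of $v$, and it is a nondegenerate maximum of $|v|$. The same argument applies to $u$.

Let $\xi_1<\dots<\xi_m$ be the critical points of $v$, with $y$-coordinates $y_i$. Put $\sigma(A)=\frac{A+3}{(A+1)(A+3/2)}$. Then
$$\sum_i\frac1{y_i}=-\frac{R'(0)}{R(0)}=\frac{A+B+2}{A+1}+\sigma(A)(\omega^2-A-B-1)\le\sigma(A)\omega^2.\tag{12}$$
We claim that
$$r(\xi_i)\le17/48\qquad(m\ge2).\tag{13}$$
We have $A\sigma(A)\le1.04$, because $A^2-10A+39>0$. For $m\ge3$, (12) and its reflection therefore give
$$r(\xi_i)\le0.26\Big(\frac1i+\frac1{m+1-i}\Big)\le0.26\cdot\frac43<\frac{17}{48}.$$

For $m=2$, put $a=A+\frac32$, $b=B+\frac32$ and $z=b\chi/a$. The equation $R=0$ becomes
$$(a-\tfrac12)b\chi+(b-\tfrac12)a/\chi=2ab+\tfrac32(a+b).$$
By reflection assume $\chi\ge1$, so that $B/z\le a$. Since $a,b\ge\frac32$, the equation gives $\chi\le(3a+\frac32)/(a-\frac12)\le6$. Using this in its second term yields $(a-\frac12)b\chi\le\frac{11}6(a+1)b+2a$. As $A(a+1)\le a(a-\frac12)$, it follows that
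$$Az\le\frac{11}6b+\frac{2A}{A+1}\le\frac{11}6b+\frac{A+1}2.$$
Hence $4\omega^2r=A+B+Az+B/z\le\frac{17}6(A+B+2)$, which is (13).

**Step 3: the second inequality for $m\ge2$.** By (11), $u''+qu=0$, where
$$q=\omega^2(1+r)-V^2=\omega^2+\frac{(A+B)^2}4+\frac{A(1-A)}{4y}+\frac{B(1-B)}{4(1-y)}.$$
Where $q>0$, Sonin's function $F=u^2+u'^2/q$ satisfies
$$F'=-q'u'^2/q^2,\qquad(qF)'=q'u^2.\tag{14}$$

Let $\xi$ be any $\xi_i$, and put $w=V(\xi)/\omega$. Since $v''=-(\omega^2(1-r)-V^2)v$ and $|v|$ has a local maximum at $\xi$, we have $w^2<1$. At $\xi$, (11) gives $u=wv$ and $u'=-\omega(1-w^2)v$. Therefore
$$\frac{F(\xi)}{v(\xi)^2}=w^2+\frac{(1-w^2)^2}{1-w^2+r(\xi)}\ge\frac1{1+r(\xi)}.\tag{15}$$
Moreover, $u'$ is positive near $0$, is negative at $\xi_1$, and alternates in sign along the $\xi_i$. Together with reflection, this shows that $u$ has a critical point in every component of $(0,\pi)\setminus\{\xi_1,\dots,\xi_m\}$.

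Suppose first that $\max(A,B)\ge1$. Then $q$ is concave or monotone in $y$, so it is nonincreasing from $\xi$ towards one of the endpoints. Take a critical point $\zeta$ of $u$ on that side. By Step 2, $q(\zeta)>0$, so $q>0$ between $\xi$ and $\zeta$. By (13)–(15),
$$u(\zeta)^2=F(\zeta)\ge F(\xi)\ge\tfrac{48}{65}v(\xi)^2.$$

Suppose next that $A,B<1$. Put $A_1=A(1-A)$ and $B_1=B(1-B)$. Then $q=q_0+\frac14(A_1z+B_1/z)$ with a constant $q_0\ge\omega^2$, and $q$ is convex in $y$. Take a critical point $\zeta\in(\xi_1,\xi_m)$ of $u$. From $\xi$ to $\zeta$, the function $q$ first decreases and then increases, either part possibly being empty. Using the two identities (14) on the two parts gives
$$v(\xi)^2\le(1+r(\xi))\frac{q(\zeta)}{q_0}u(\zeta)^2.\tag{16}$$

We bound the two factors. Since $r$ is convex in $y$, by (12) it suffices to bound $r$ at $y=1/(\sigma(A)\omega^2)$ and at the reflected counterpart of this point. We have $A\sigma(A)\le\frac45$ and $1/\sigma(A)\le A+\frac12$, so at the former point
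$$r=\frac{A\sigma(A)}4+\frac B{4(\omega^2-1/\sigma(A))}\le\frac15+\frac B{14+8B}<\frac14.$$
Thus $r(\xi)\le\frac14$.

For the other factor, assume by reflection that $z\ge1$ at $\zeta$. By (12) and $1/y_2>1$, we have $z\le\sigma(A)\omega^2-2$ there. Hence
$$\frac{q(\zeta)}{q_0}-1\le\frac{A_1\sigma(A)}4+\frac{B_1-2A_1}{4\omega^2}.$$
If $A_1<\frac18$, the right side is at most $\frac1{16}+\frac1{64}<\frac1{12}$, because $\sigma\le2$. Otherwise the second term is nonpositive and the first is at most $\frac1{12}$. Indeed, the latter claim is equivalent to $6A^3+(2A-1)(7A-3)\ge0$. The product is negative only on $(\frac37,\frac12)$, where it is at least $-\frac1{56}>-6A^3$.

The factor in (16) is thus at most $\frac54\cdot\frac{13}{12}=\frac{65}{48}$. Since $\frac{65}{48}<\frac e2$, the case $m\ge2$ is complete.

**Step 4: the second inequality for $m=1$.** Put $T=A+B+2$ and $\bar y=(A+\frac12)/(T-1)$. Up to a common factor,
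$$u^2=(T-1)y^A(1-y)^B(y-\bar y)^2,\qquad v^2=y^{A+1}(1-y)^{B+1}.$$
The maximum of $v^2$ is at $y_0=(A+1)/T$. For $A=B$, direct maximization gives
$$\frac{\|v\|_\infty^2}{\|u\|_\infty^2}=\Theta(A):=\frac{(A+1)^{A+1}}{(2A+1)A^A}<\frac e2.\tag{17}$$
The inequality is a restatement of $\int_A^{A+1}\log t\,dt<\log(A+\frac12)$. We show that in general the ratio is at most $\Theta(\frac{A+B}2)$.

*Case $A+B\le2$.* The critical points $t_1,t_2$ of $u$ are the roots of $(A(1-y)-By)(y-\bar y)+2y(1-y)$. Evaluating this quadratic at $0$, $1$ and $\bar y$ gives
$$t_1t_2=\frac{A\bar y}T,\quad(1-t_1)(1-t_2)=\frac{B(1-\bar y)}T,\quad|(\bar y-t_1)(\bar y-t_2)|=\frac{2\bar y(1-\bar y)}T.$$
Bounding $\|u\|_\infty^2$ below by the geometric mean of the two critical values of $u^2$, we obtain
$$\frac{\|v\|_\infty^2}{\|u\|_\infty^2}\le\frac12G(A)G(B)\Big(1-\frac1T\Big)^{T/2},\qquad G(t)=\frac{(t+1)^{t+1}}{t^{t/2}(t+\frac12)^{t/2+1}},$$
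with equality when $A=B$. Now
$$(\log G)''(t)=\frac{t-1}{2t(t+1)(2t+1)^2}\le\frac{t-1}{36}.$$
So $(\log G)''$ has nonpositive integral over every interval in $(0,\infty)$ with midpoint $t_0\le1$. Hence $G(t_0-t)G(t_0+t)$ is nonincreasing for $0\le t<t_0$. This gives $G(A)G(B)\le G(\frac{A+B}2)^2$, as required.

*Case $A+B\ge2$.* Assume $A\le B$, and put
$$\varepsilon=\frac2T\le\frac12,\qquad\delta=\frac{\sqrt\varepsilon\,(B-A)}{\sqrt{(A+1)(B+1)}},\qquad Q(t)=1+\delta t-\varepsilon t^2.$$
Along $y=y_0+t\sqrt{\varepsilon y_0(1-y_0)}$, $0\le t\le1$, we have $y(1-y)=y_0(1-y_0)Q(t)>0$ and $\frac d{dt}\log v^2=-2t/Q$. At $t=1$ this gives
$$\log\frac{u^2}{\|v\|_\infty^2}=\log\frac{2-\varepsilon}{1-\varepsilon+\delta}+2\log\Big(1+\frac\delta{4-2\varepsilon}\Big)-\int_0^1\frac{2t}Q\,dt.$$
At $\delta=0$ the right side equals $-\log\Theta(\frac{A+B}2)$. Its derivative in $\delta$ is
$$\int_0^1\frac{2t^2}{Q^2}\,dt-\frac{2-\delta}{(1-\varepsilon+\delta)(4-2\varepsilon+\delta)}.$$
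Put $c=1-\frac35\varepsilon\ge\frac7{10}$. By Jensen's inequality for the measure $3t^2dt$, the integral is at least $\frac23(c+\frac34\delta)^{-2}$. The derivative is therefore nonnegative for $\delta\ge0$, because
$$\begin{aligned}&2(1-\varepsilon+\delta)(4-2\varepsilon+\delta)-3(2-\delta)(c+\tfrac34\delta)^2\\&\quad=(2-\tfrac{24}5\varepsilon+\tfrac{46}{25}\varepsilon^2)+(c+3c^2)\delta+(\tfrac92c-\tfrac{11}8)\delta^2+\tfrac{27}{16}\delta^3\end{aligned}$$
has positive coefficients when $\varepsilon\le\frac12$. ∎

### A.2. Proof of Theorem 1

Let $u_j$ be the $j$th factor of $\phi_k^0$, and put $t_j=u_j(x_j)^2/\|u_j\|_\infty^2\in[0,1]$. Since $\gamma_j=0$ when $k_j=0$, Lemma 5 gives
$$\frac1{\mu_L(k)}\sum_{j=0}^d\gamma_j\phi_k^j(x)^2\le\gamma_0\prod_it_i+\sum_{j=1}^d\gamma_j\min\Big\{\frac e2,2-t_j\Big\}\prod_{i\ne j}t_i.$$
The right side is at most $e/2$. Replacing each minimum by $2-t_j$ gives a multi-affine function, which is largest at a vertex of $[0,1]^d$. Its value there is $1$ if no coordinate vanishes, $2\gamma_j$ if only $t_j$ vanishes, and $0$ otherwise. This proves (7).

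For sharpness, take $k=e_1$ and $\alpha_1=\beta_1\to\infty$. By (17), $\beta_L(k)/\mu_L(k)\ge\gamma_1(k)\Theta(\alpha_1+\frac12)\to e/2$.

After rescaling, (5) holds with the new weights $\gamma_j$. Mean isotropy and the proof of (7) are therefore unchanged, and now $\gamma_j\le\frac12$ for $j\ge1$. ∎

### A.3. Proof of Theorem 2

We need two standard tools, which we prove in the form used here. The first is a hypercontractive inequality of Bonami type [4].

**Lemma 6.** *For a product Jacobi density with parameters in $[-\frac12,a+1]$, there is $K=K(a)\ge1$ such that $\|\psi_k\|_\infty\le K^{|k|}$, and $\|g\|_{L^4}\le(3K)^n\|g\|_{L^2}$ for all polynomials $g$ of total degree at most $n$.*

*Proof.* The monic orthogonal polynomial of degree $m$ has its zeros in $[-1,1]$, so it is bounded by $2^m$ there. Its $L^2$ norm is the product of the first $m$ off-diagonal recurrence coefficients. By their explicit formula [14, §4.5], these are bounded below by a positive constant depending only on $a$. This gives the first claim.

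In one variable, let $X=\sum_{m\ge1}(3K)^{-m}c_mp_m$ and $b^2=\sum_{m\ge1}c_m^2$. Then $\mathbb EX=0$ and $X^2\le b^2/8$, so
$$\mathbb E(c_0+X)^4\le c_0^4+8c_0^2\,\mathbb EX^2+3\,\mathbb EX^4\le(c_0^2+b^2)^2.$$
Thus $p_m\mapsto(3K)^{-m}p_m$ is a contraction from $L^2$ to $L^4$. By Minkowski's integral inequality, so is a tensor product of such maps. The second claim follows. ∎

The second tool is Mendelson's small-ball argument; see [9].

**Lemma 7.** *Let $X$ be a random vector in $\mathbb R^m$ with $\|X\|_\infty\le U$, $\mathbb E\langle X,g\rangle^2=\|g\|_2^2$ and $\mathbb E\langle X,g\rangle^4\le H\|g\|_2^4$ for all $g$. Let $\Psi$ have $N$ independent rows $X_i$ distributed as $X$. Suppose that $1\le\kappa\le m$ is an integer, $0<\vartheta\le1$, and*
$$N\ge2^{14}H^2U^2\vartheta^{-2}\kappa\log(em/\kappa).$$
*Then, with probability at least $1-e^{-N/(128H^2)}$, every $g$ satisfies*
$$\|g\|_2\le\vartheta\|g\|_1/\sqrt\kappa+8H\|\Psi g\|_2/\sqrt N.$$

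*Proof.* By homogeneity it suffices to show that $\|\Psi g\|_2/\sqrt N\ge1/(8H)$ on
$$\mathcal T=\{g:\|g\|_2=1,\ \|g\|_1\le\sqrt\kappa/\vartheta\}.$$
Let $\varphi(t)=\min(|t|,1)$. For $g\in\mathcal T$, the Paley–Zygmund inequality gives $\mathbb P(|\langle X,g\rangle|\ge\frac12)\ge9/(16H)$, so $\mathbb E\varphi(\langle X,g\rangle)\ge1/(4H)$. Put
$$Z=\sup_{g\in\mathcal T}\Big(\mathbb E\varphi(\langle X,g\rangle)-\frac1N\sum_i\varphi(\langle X_i,g\rangle)\Big).$$
By symmetrization and contraction, $\mathbb EZ\le2N^{-1/2}\,\mathbb E\sup_{\mathcal T}\langle Y,g\rangle$, where $Y=N^{-1/2}\sum_i\pm X_i$ with independent uniform signs.

Let $\Delta^2$ be the mean of the $\kappa$ largest $Y_l^2$. Separating these coordinates from the others gives $\langle Y,g\rangle\le2\Delta\sqrt\kappa/\vartheta$ on $\mathcal T$. Since $\mathbb Ee^{tY_l}\le e^{t^2U^2/2}$, we have $\mathbb Ee^{Y_l^2/(4U^2)}\le\sqrt2$. Jensen's inequality then gives $\exp(\mathbb E\Delta^2/(4U^2))\le\sqrt2\,m/\kappa$. Hence
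$$\mathbb EZ\le8U\vartheta^{-1}\sqrt{\kappa\log(em/\kappa)/N}\le1/(16H).$$
By the bounded differences inequality, $Z\le1/(8H)$ with the stated probability. On that event, $\|\Psi g\|_2/\sqrt N\ge N^{-1}\sum_i\varphi(\langle X_i,g\rangle)\ge1/(8H)$ on $\mathcal T$. ∎

**Design (I).** Here $C$ depends only on $a$ and may change from line to line. Fix $0<\vartheta\le1$ and assume
$$N\ge C^n\vartheta^{-2}\big(\kappa\log(eM'/\kappa)+\log(1/\eta)\big).\tag{18}$$
We prove that, with probability at least $1-\eta$, all $h$ and all $S$ of load at most $\kappa$ satisfy
$$\|h_S\|_1\le\vartheta\|h\|_1+C^n\sqrt{|S|/N}\,\|\widehat\Phi h\|_2.\tag{19}$$

By (2), $\rho_j/\rho\le C$. Lemma 6, applied to $\rho_j$, shows that each vector $(\phi_k^j(z))_{k\in\Lambda_j}$ with $z\sim\rho$ satisfies the hypotheses of Lemma 7, with common constants $U,H\le C^n$. We also have
$$\gamma_j(k)\ge\gamma:=\frac1{Cn^2}\quad(k\in\Lambda_j),\qquad\sum_{j=0}^d\sqrt{\gamma_j(k)}\le\sqrt{n+1}.$$
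The second bound holds because at most $n+1$ terms are nonzero.

Apply Lemma 7 with $\vartheta'=\vartheta\sqrt{\gamma/(n+1)}$ to each block. Use $(m,\kappa)=(M',\kappa)$ for $j\ge1$ and $(m,\kappa)=(M,1)$ for $j=0$. Since $n\ge2$, we have $d+1\le M'$ and $M\le M'^2$, and also $\kappa\log(eM'/\kappa)\ge\log(eM')$. So (18) and a union bound give all $d+1$ conclusions with probability at least $1-\eta$. No independence between blocks is needed.

Partition $S\setminus\{0\}$ as in the definition of the load, and put $S_0=S\cap\{0\}$. Let $h^j=(\sqrt{\gamma_j(k)}\,h_k)_{k\in\Lambda_j}$. By (5), Lemma 7 and the Cauchy–Schwarz inequality,
$$\begin{aligned}\sqrt\gamma\,\|h_S\|_1&\le\sum_{j=0}^d\sqrt{|S_j|}\,\|h^j\|_2\\&\le\vartheta'\sum_{j=0}^d\|h^j\|_1+8H\sum_{j=0}^d\sqrt{|S_j|/N}\,\|\widehat\Phi^jh\|_2\\&\le\vartheta'\sqrt{n+1}\,\|h\|_1+8H\sqrt{|S|/N}\,\|\widehat\Phi h\|_2.\end{aligned}$$
This is (19). Taking $\vartheta=\frac13$ proves (9).

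**Design (II).** Put $R=10n$. Let $q_m=\sum_{l\le m}b_{ml}T_l$ be the multiple of $p_m^{(\alpha,\beta)}$ with $b_{mm}=1$. For $m\ge1$ and $x=(t+t^{-1})/2$,
$$2q_m(x)=\prod_{i=1}^m(t+t^{-1}-2x_i),\qquad x_i\in[-1,1].$$
The Laurent coefficients of this product are dominated in absolute value by those of $(t+2+t^{-1})^m$. Hence $\sum_l|b_{ml}|R^{l-m}\le(1+1/R)^{2m}$.

Given $h$, define $g$ by $\sum_kh_kP_{kk}\psi_k=\sum_lg_lR^{-|l|}T_l$. The matrix of $h\mapsto g$ has unit diagonal. By taking products over the variables, its absolute column sums are at most $(1+1/R)^{2n}\le e^{1/5}<\frac54$. Therefore
$$\|g-h\|_1\le\tfrac14\|h\|_1.$$

Let $g'$ represent the same polynomial in design (I) for the Chebyshev basis, and let $\widehat\Phi_c$ be the matrix of that design. The points and $W$ are the same, so $\widehat\Phi_cg'=\widehat\Phi h$. Moreover,
$$g_l=R^{|l|}\,2^{\|l\|_0/2}\Big(1+2\sum_jl_j^2\Big)^{-1/2}g_l',$$
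and the factor lies in $[1,(15n)^n]$. Apply (19) to $g'$ with $\vartheta=\frac1{15}(15n)^{-n}$, which (8) permits. This gives
$$\|h_S\|_1\le\tfrac14\|h\|_1+\tfrac1{15}\|g\|_1+(Cn)^n\sqrt{|S|/N}\,\|\widehat\Phi h\|_2$$
with $C$ absolute. Since $\|g\|_1\le\frac54\|h\|_1$, (9) follows.

**The error bound.** Put $h=\hat c-c$. Minimality of $\hat c$ gives $\|h\|_1\le2\|h_S\|_1+2\|c_{S^c}\|_1$, and feasibility gives $\|\widehat\Phi h\|_2\le2\sqrt N\epsilon$. Inserting (9) yields (10). ∎

### A.4. Proofs of Corollary 3 and Theorem 4

**Corollary 3.** Every load is at most $M'\le(d+1)^{n-1}$, so by Theorem 2 it suffices to estimate the loads.

If $|S|\le s$ and $|J|=t$, then $|S(J)|\le\min(s,nt^n)$. Thus
$$|S(J)|/t\le(s/t)^{1-1/n}(nt^{n-1})^{1/n}=n^{1/n}s^{1-1/n},$$
and (6) gives $\kappa(S)\le3s^{1-1/n}$.

For random $S$, assign each nonzero draw $k$ to a uniformly chosen $j$ with $k_j\ge1$. By symmetry, the number assigned to a given $j$ is binomial with mean at most $s/d$. It exceeds $t$ with probability at most $e^{2s/d-t}$. Hence $\kappa(S)\le2s/d+\log(d/\eta)$ with probability at least $1-\eta$. ∎

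**Theorem 4(1).** The columns of $\tilde\Phi$ indexed by $S(J)$ are linearly independent, and they vanish outside $N(|J|+1)$ rows. So $|S(J)|\le2N|J|$, and (6) gives $\kappa(S)\le2N$.

Given $s$, let $t\le d$ be least with $\binom{t+n}n>s$. Choose $s$ nonzero indices in the first $t$ variables. Since $s\ge\binom{t+n-1}n\ge(t/n)^n$, their load is at least $s/t\ge s^{1-1/n}/n$.

**Theorem 4(2).** Each index lies in at most $n$ of the sets $\Lambda_1,\dots,\Lambda_d$, so
$$\Big|\bigcup_{j\in J}\Lambda_j\Big|\ge|J|M'/n.\tag{20}$$
In particular $\kappa(\Lambda)\ge M'/n$. Adding an index raises the load by at most one, so some support has load $\min(\kappa,\kappa(\Lambda))\ge\kappa/n$. Part (1) then gives $\kappa\le2nN$. It remains to prove
$$\kappa\log\frac{M'}{4n\kappa}\le14N,\tag{21}$$
since adding $\kappa\log(4en)\le2nN\log(4en)$ gives the theorem.

We may assume $M'\ge4n\kappa$, and we adapt the packing argument of [6]. Put $r=\lfloor\kappa/2\rfloor\ge\kappa/3$ and $Q=\lfloor M'/(nr)\rfloor\ge M'/(n\kappa)$. By (20) and Hall's theorem, each $\Lambda_j$ contains $r$ cells of $Q$ indices, with all $rd$ cells disjoint.

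Consider the $Q^{rd}$ indicator vectors that select one index from each cell. Each lies within ℓ₁ distance less than $rd$ of at most $2^{rd}Q^{rd/2}$ of them. Greedy selection therefore gives at least $(Q/4)^{rd/2}$ vectors of norm $rd$ at mutual distance at least $rd$.

Equip the range of $\widehat\Phi$ with the quotient norm $\|b\|=\min\{\|c\|_1:\widehat\Phi c=b\}$. The differences of our vectors have load at most $2r\le\kappa$, so by the recovery assumption $\widehat\Phi$ preserves their norms. The images are thus $rd$-separated in a ball of radius $rd$, in dimension at most $N(d+1)\le2Nd$. Comparing volumes gives $(Q/4)^{rd/2}\le3^{2Nd}$. This implies (21), because $12\log3<14$. ∎
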